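\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\opnorm}[1]{\| #1 \|_{\mathsf{op}}}
\newcommand{\band}[1]{\| #1 \|_{\mathsf{band}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\blkdiag}{blkdiag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{On the frequency response error of regularized least squares\\ under arbitrary feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
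\maketitle

\begin{abstract}
We bound the error of exponentially regularized least squares, frequency by frequency, for a linear system with $d$ inputs, $p$ outputs and memory $L$ that is operated under arbitrary feedback. At all frequencies and all times, the error is at most $\sqrt{d+p}$ nominal standard deviations, up to logarithmic factors. The self-normalized martingale inequality gives $\sqrt{dL+p}$, and we show that ordinary least squares can really lose this extra $\sqrt L$. We also reduce the sample size needed for persistency of excitation of $L$ lags from order $dL^2$ to order $dL$, without assuming strict stability. Together these results give a finite-sample form of Ljung's variance formula and the optimal $H_\infty$ rate, both up to logarithms. As an example we treat vector autoregressions with unit roots or of infinite order.
\end{abstract}

\section{Introduction}
We study the regression of an output $Y_t\in\R^p$ on the past of a signal $Z_t\in\R^d$:
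\begin{equation}\label{eq:intro}
Y_t=\sum_{l\ge0}A_{\star,l}Z_{t-l}+V_t,\qquad t=0,\dots,T-1 .
\end{equation}
The signal may be produced by any causal rule. Thus \eqref{eq:intro} covers FIR and ARX models under nonlinear or adaptive feedback, as well as vector autoregressions ($Y_t=Z_{t+1}$). The classical description of the accuracy of a fit with $L$ lags is Ljung's variance formula \cite{Lju85}. If the noise has covariance $\sigma^2I_p$ and $Z$ has spectral density $\Phi$, then each row of the estimated frequency response $\widehat A(e^{\ii\omega})=\sum_l\widehat A_le^{\ii l\omega}$ has covariance approximately
\begin{equation}\label{eq:ljung}
\sigma^2\,\frac LT\,\Phi(\omega)^{-1}.
\end{equation}
This is a limit statement for essentially stationary data, in which $L$ grows slowly compared to $T$ \cite{Ber74,LW92}. In this paper we prove that a data-dependent version of \eqref{eq:ljung} controls the error at every sample size and under every feedback law, up to logarithms (Theorem~\ref{thm:main}). Under Gaussian excitation, the data-dependent variance is in turn bounded by a finite-order version of \eqref{eq:ljung} once $T$ exceeds $dL$ by logarithmic factors (Theorems~\ref{thm:pe} and~\ref{thm:ljung}).

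The finite-sample bounds known to us that have the order $\sqrt{L/T}$ of \eqref{eq:ljung} rely on inputs fixed in advance. They cover FIR models \cite{TBPR17}, periodic excitation \cite{TASL24}, and autoregressive filters probed by separate sinusoidal experiments \cite{LZ19}. The last of these works points out that the usual analysis of least squares loses a factor $\sqrt L$, and designs a different procedure to avoid it. Closed-loop bounds for a fixed stabilizing linear controller are given in \cite{LL19}. Our starting point is the note of Ziemann \cite{Zie22}, which controls the lower tail of the empirical covariance of a causal Gaussian process by a one-sided exponential inequality and applies it to autoregressions of order $L$.

\paragraph{Motivation}
Robust control design needs a bound on the model error at each frequency. The standard route to a finite-sample guarantee without mixing \cite{SMT18,Zie22,ZTL23} has two steps, and each pays for all $dL$ regressors.

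First, the self-normalized inequality \cite{PLS09,AYPS11} gives a confidence ellipsoid of radius about $\sqrt{dL}$. Its projection onto one frequency has size $L\sqrt{d/T}$, where \eqref{eq:ljung} suggests $\sqrt{dL/T}$ (for $p\le d$). For general adaptive regressors, this kind of inflation is unavoidable even for a single linear functional \cite{Lat23,HSL26}.

Second, the empirical covariance is bounded below by cutting time into blocks of length at least $L$ and taking a union bound in dimension $dL$. This requires $T\gtrsim dL^2$, although about $dL$ samples suffice for white inputs \cite{OO21}.\footnote{In \cite[Corollary 4.1]{Zie22} the exponent of the union bound is displayed as $d$. The corollary comes from applying Theorem 3.2 of that paper to a vector of dimension $dL$, so the argument gives $dL$. Corollary~\ref{cor:var} below establishes the displayed dependence on $d$ and $L$, up to logarithms.}

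Both losses can be removed because the regressors are shifts of one signal. Through a frequency band of width $1/L$, only about $d$ of the $dL$ directions are visible. The difficulty is that one cannot simply filter the data to a band, since filtering destroys the martingale property of the noise, and under feedback this creates bias. We leave the data alone and test the normal equations against causal filters instead.

\paragraph{Notation}
We write $M^\T$, $M^*$, $\opnorm M$ and $\|M\|_F$ for the transpose, adjoint, operator norm and Frobenius norm. Vectors carry the Euclidean norm, $\mathbb S^{p-1}$ is the real unit sphere, and $Z_{s:t}$ stacks $Z_s,\dots,Z_t$. All signals vanish at negative times. A \emph{filter} is a formal power series $q(z)=\sum_{l\ge0}q_lz^l$, acting on signals by $(qZ)_t=\sum_lq_lZ_{t-l}$. Its $H_\infty$ norm is $\|q\|_\infty=\sup_{|z|<1}\opnorm{q(z)}$. The letter $W$ denotes standard Gaussian white noise. The letters $c,C$ denote positive universal constants whose values may change.

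\section{Preliminaries}
Let $(\mathcal F_t)_{t\ge-1}$ be a filtration. We assume that $Z_t$ is $\mathcal F_t$-measurable, that $V_t$ is $\mathcal F_{t+1}$-measurable, and that $\E[\exp(u^\T V_t)\mid\mathcal F_t]\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\R^p$. To accommodate unmodelled dynamics, we add a completely arbitrary disturbance $D_t\in\R^p$ to \eqref{eq:intro}:
\begin{equation}\label{eq:model}
Y_t=(A_\star Z)_t+V_t+D_t .
\end{equation}
Fix an integer $L\ge2$ and a number $\lambda>0$, and put $\rho=1-1/L$. The estimator is
\begin{equation}\label{eq:est}
\widehat A_T\triangleq\operatorname*{argmin}_{A}\ \sum_{t=0}^{T-1}\|Y_t-(AZ)_t\|^2+\lambda\sum_{l\ge0}\rho^{-2l}\|A_l\|_F^2,
\end{equation}
where $A$ ranges over real $p\times d$ filters. This is a finite ridge regression, since the coefficients with $l\ge T$ vanish at the minimum. It corresponds to a standard prior in system identification, under which the impulse response decays with time constant $L$ \cite{GGN92,COL12}.

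For filters with coefficients in $\C^{1\times d}$, define
\[
\langle q,r\rangle_\rho\triangleq\sum_{l\ge0}\rho^{-2l}q_lr_l^*,
\qquad
\langle q,r\rangle_T\triangleq\sum_{t=0}^{T-1}(qZ)_t\overline{(rZ)_t}+\lambda\langle q,r\rangle_\rho .
\]
Let $\Hs$ be the Hilbert space with norm $\|\cdot\|_\rho$. It is the Hardy space of the disc $\D\triangleq\{|z|\le1/\rho\}$. With $X_t=(Z_t^\T,Z_{t-1}^\T,\dots)^\T$ and $\Lambda=\blkdiag(I_d,\rho^{-2}I_d,\dots)$, the matrix of the form $\|\cdot\|_T^2$ is $\sum_{t<T}X_tX_t^\T+\lambda\Lambda$. For a $p\times d$ filter we set $\|A\|_\rho=\sup_{u\in\mathbb S^{p-1}}\|u^\T A\|_\rho$. If $A$ has degree less than $L$, then $\|A\|_\rho\le e\|A\|_\infty$, because $\rho^{-(L-1)}\le e$.

The \emph{nominal variance} at frequency $\omega$ is the positive definite matrix $P_T(\omega)$ defined by
\begin{equation}\label{eq:P}
y^*P_T(\omega)y\triangleq\sup\big\{|q(e^{\ii\omega})y|^2:q\in\Hs,\ \|q\|_T\le1\big\},\qquad y\in\C^d .
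\end{equation}
It can be computed from the data. In the Bayesian reading of \eqref{eq:est}, $\sigma^2P_T(\omega)$ is the posterior covariance of a row of $A(e^{\ii\omega})$. It is also an empirical counterpart of the reproducing kernel that refines \eqref{eq:ljung} at finite model order \cite{NH04}. The size of the signal enters our bounds through
\[
S_T\triangleq\sum_{t=0}^{T-1}\|Z_t\|^2,\qquad \ell_T\triangleq\log\big(eL(1+S_T/\lambda)\big).
\]

A \emph{multiplier} is a scalar filter $h$ that is analytic in a neighborhood of $\D$. To it we attach the operator $K_h:\Hs\to\C^T$ given by $K_hq=((hqZ)_t)_{t<T}$, and the information gain
\[
\gamma_T(h)\triangleq\log\det(I_T+\lambda^{-1}K_hK_h^*).
\]
The usual self-normalized bound involves $\gamma_T(1)$, which is at least of order $dL$ for exciting data. The following deterministic lemma shows that a band-pass multiplier sees much less.

\begin{lemma}\label{lem:gain}
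Let $m\in\N$ and $a,b>0$. Let $h$ be a multiplier with $|h|\le a$ on the unit circle, and with $|h|\le a2^{-m}$ on the unit circle outside an arc of length at most $b$. If $a^2LS_T/\lambda\le2^m$, then
\[
\gamma_T(h)\le2dm^2\lceil bL\rceil .
\]
\end{lemma}

Local information gains also appear in kernel bandits \cite{JBG20}, where the samples are partitioned and a separate regression is fitted to each part. Here every sample involves all frequencies and there is a single regression.

\section{Results}
Our main result needs no assumption on how the signal is generated.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$ and suppose that \eqref{eq:model} holds with $\|A_\star\|_\rho<\infty$. With probability at least $1-\delta$, simultaneously for all $T\ge1$ and all $\omega\in\R$,
\begin{multline}\label{eq:main}
\opnorm{(\widehat A_T-A_\star)(e^{\ii\omega})\,P_T(\omega)^{-1/2}}\\
\le C\Big(\sigma\sqrt{d\,\ell_T^3}\,\log L+\sigma\sqrt{p+\log(1/\delta)}+\sqrt\lambda\,\|A_\star\|_\rho+\band D\log L\Big).
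\end{multline}
Here $\phi_\omega(z)\triangleq(1-\rho^2)/(1-\rho^2e^{-\ii\omega}z)$ and
\[
\band D^2\triangleq\sup_{\omega\in\R}\ \sup_{u\in\mathbb S^{p-1}}\int_0^{2\pi}|\phi_\omega(e^{\ii\theta})|^2\Big|\sum_{t=0}^{T-1}u^\T D_te^{\ii t\theta}\Big|^2\frac{d\theta}{2\pi}.
\]
\end{theorem}

So the posterior error bars of a scalar system need only logarithmic widening to form a confidence band for the whole frequency response. The band remains valid under nonlinear control, adaptive experiment design and data-dependent stopping. The disturbance is charged only for its energy in a single band of width about $1/L$. For a flat spectrum, this is a fraction of order $1/L$ of its total energy.

The mechanism is as follows. For $p=1$, the part $\Delta$ of the error that is due to noise satisfies $\langle q,\Delta\rangle_T=\sum_t(qZ)_tV_t$ for all $q\in\Hs$. The usual proof takes $q=\Delta$, whereas we take $q=\phi_\omega\Delta$. The filter $\phi_\omega$ is causal, so the right side can still be treated by martingale methods. It is also positive real, with real part peaked at $\omega$, so the left side dominates the energy of $\Delta$ near $\omega$. Positive realness has a long history in the analysis of recursive estimators \cite{Lju77}; here it serves to localize in frequency.

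To turn \eqref{eq:main} into a rate, we must bound the empirical covariance from below. Fix $T$, an integer $k\ge1$ and a centered Gaussian process $\tilde Z$ in $\R^d$. We call $Z$ \emph{$k$-excited by $\tilde Z$} if, for each $s\in\{0,2k,4k,\dots\}$ with $s+2k\le T$, the law of $Z_{s:s+2k-1}$ given $\mathcal F_{s-1}$ is Gaussian with covariance at least that of $\tilde Z_{0:2k-1}$. The conditional means are unrestricted. This covers the $2k$-causal processes of \cite{Zie22} whose diagonal blocks have covariances with a common lower bound. It also allows references and linear controllers to be redesigned from the data after each block. A time-invariant process $Z=GW$ is $k$-excited by itself for every $k$. Put
\[
\tilde X_t=(\tilde Z_t^\T,\tilde Z_{t-1}^\T,\dots)^\T,\qquad\tilde\Gamma_k\triangleq\frac1k\sum_{t=0}^{k-1}\E\tilde X_t\tilde X_t^\T .
\]

\begin{theorem}\label{thm:pe}
Fix $\delta\in(0,1)$ and $T\ge2k$, and let $Z$ be $k$-excited by $\tilde Z$. Put $m_T=\ell_T+\log k$. With probability at least $1-\delta$, as quadratic forms on $\Hs$,
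\[
\sum_{t=0}^{T-1}X_tX_t^\T+\lambda\Lambda\succeq\frac T{4e}\exp\left(-C\,\frac{d\,m_T^2(k+Lm_T)+k\log(1/\delta)}T\right)\tilde\Gamma_k .
\]
\end{theorem}

For $k\ge L$, the number of blocks thus has to exceed only $d$ times logarithmic factors, although there are $dL$ regressors.

We can now state the finite-sample form of \eqref{eq:ljung}. Let $F$ be a real $d\times d$ filter with $F_0$ invertible, and let $\tilde Z=F^{-1}W$. With $F_{<j}(z)=\sum_{l<j}F_lz^l$, define
\[
\Psi_n(\omega)\triangleq\frac1n\sum_{j=1}^nF_{<j}(e^{\ii\omega})^*F_{<j}(e^{\ii\omega}).
\]
Wherever the series $F(e^{\ii\omega})$ converges, $\Psi_n(\omega)$ tends to $F(e^{\ii\omega})^*F(e^{\ii\omega})$, which is the inverse spectral density $\Phi(\omega)^{-1}$ of $\tilde Z$. The matrix $\Psi_n$ also makes sense when $\tilde Z$ has unit roots or long memory. Finally, assuming $\E S_T<\infty$, set
\begin{equation}\label{eq:ell}
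\ell\triangleq\log\Big(\frac{eL}\delta\Big(1+\frac{\E S_T}\lambda\Big)\Big),\qquad n\triangleq\lceil L\ell\rceil .
\end{equation}

\begin{theorem}\label{thm:ljung}
In the setting of Theorem~\ref{thm:main}, suppose that $Z$ is $2n$-excited by $F^{-1}W$ and that $T\ge CdL\ell^3$. With probability at least $1-3\delta$, for all $\omega$, we have $P_T(\omega)\preceq C\frac nT\Psi_n(\omega)$ and
\begin{equation}\label{eq:finiteljung}
\opnorm{(\widehat A_T-A_\star)(e^{\ii\omega})\,\Psi_n(\omega)^{-1/2}}
\le C\ell^3\sqrt{\frac LT}\Big(\sigma\sqrt{d+p}+\sqrt\lambda\,\|A_\star\|_\rho+\band D\Big).
\end{equation}
On the same event, $\|\widehat A_T-A_\star\|_\infty$ is at most $\|F\|_\infty$ times the right side of \eqref{eq:finiteljung}.
\end{theorem}

For white excitation ($F=I_d$), the rate $\sigma\sqrt{(d+p)L/T}$ cannot be improved by any estimator or any input policy of the same power. To see this, let $V_t\sim N(0,\sigma^2I_p)$ and $D=0$. Draw the entries of the first $L$ coefficients of $A_\star$ independently from $N(0,\sigma^2/T)$, set the others to zero, and let the input be chosen from past observations with $\E S_T\le dT$. Each row of coefficients has posterior covariance $\sigma^2(\Sigma+TI_{dL})^{-1}$, where the Gram matrix $\Sigma$ satisfies $\tr\Sigma\le LS_T$. By Jensen's inequality, the expected trace of this covariance is at least $\sigma^2dL/(2T)$. Since $\sum_l\|A_l\|_F^2\le\min(d,p)\|A\|_\infty^2$, every estimator obeys
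\[
\E\|\widehat A-A_\star\|_\infty^2\ge\sigma^2\max(d,p)\,L/(2T).
\]

The proof of Theorem~\ref{thm:main} uses that $\phi_\omega\Delta$ belongs to the model class. This is false for a model truncated at $L$ lags, and then the conclusion fails too.

\begin{proposition}\label{prop:ols}
There is a universal $C_0$ such that, for all $L\ge C_0$ and all even $T\ge C_0L^2$, the following holds. Let $d=2$, $p=1$, $A_\star=0$ and $D=0$, and let $V$ be standard Gaussian white noise independent of $W$. There is a signal $R$, determined by the first $T/2$ samples, with $\|R_t\|\le3T^2$ and $R_t=0$ for $t<T-3L$, such that the input $Z=W+R$ has this property. With probability at least $0.9$, ordinary least squares on $L$ lags has Gram matrix at least $(T/4)I_{2L}$, and yet
\[
\|\widehat A^{\mathsf{OLS}}(1)-A_\star(1)\|\ge cL/\sqrt T .
\]
\end{proposition}

In this example the nominal standard deviation of ordinary least squares is at most $2\sqrt{L/T}$, so it understates the error by a factor of order $\sqrt L$. The same input is $k$-excited by white noise for every $k\le T/8$. By Theorem~\ref{thm:ljung}, the estimator \eqref{eq:est} with $\lambda=1$ has $H_\infty$ error $O(\sqrt{L/T}\log^3T)$ on the same data, with high probability.

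The results have some limitations. We have not optimized the logarithms, and we do not recover the leading constant of \eqref{eq:ljung}. The bounds are vacuous for exponentially growing signals, for which $\ell_T$ is of order $T$. Proposition~\ref{prop:ols} uses nonlinear feedback, and it does not decide the behavior of ordinary least squares in a linear time-invariant loop.

\section{Example: Long Vector Autoregressions}
Consider the process
\begin{equation}\label{eq:var}
Z_t=\sum_{l\ge1}A_lZ_{t-l}+HW_t,\qquad t=0,1,2,\dots
\end{equation}
This includes invertible VARMA models. It also includes an ARX plant under a linear controller with Gaussian dither, with $Z_t$ stacking output and input. We begin with the finite-order setting of \cite{Zie22}. Write $X_t^L=(Z_t^\T,\dots,Z_{t-L+1}^\T)^\T$ and $\Gamma_k=\frac1k\sum_{t<k}\E X_t^L(X_t^L)^\T$.

\begin{corollary}\label{cor:var}
Let $k\ge L$ be such that $\Gamma_k\succ0$, and put $\kappa=\E S_T/(T\lambda_{\min}(\Gamma_k))$. If
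\[
T\ge C\,dk\log^3\big(k(1+\kappa)/\delta\big),
\]
then $\frac1T\sum_{t<T}X_t^L(X_t^L)^\T\succeq\frac1{16}\Gamma_k$ with probability at least $1-\delta$.
\end{corollary}

If $HH^\T\succ0$, one may take $k=L$. The empirical covariance is singular for $T<dL$, so the requirement is then optimal up to logarithms whenever $\kappa$ is polynomial in $T$. This allows unit roots.

We turn to identification. Let $H$ be square and invertible. Then \eqref{eq:var} is an instance of \eqref{eq:model}, with $Z=F^{-1}W$ and
\[
Y_t=Z_{t+1},\qquad A_\star(z)=\sum_{l\ge0}A_{l+1}z^l,\qquad\sigma=\opnorm H,\qquad F(z)=H^{-1}(I_d-zA_\star(z)).
\]

\begin{theorem}\label{thm:var}
Let $\ell$ be as in \eqref{eq:ell} and suppose that $T\ge CdL\ell^3$.
\begin{enumerate}
\item[(a)] If $\lambda\|A_\star\|_\rho^2\le\sigma^2$, then with probability at least $1-3\delta$,
\[
\|\widehat A_T-A_\star\|_\infty\le C\ell^3\,\opnorm H\opnorm{H^{-1}}\,(1+\|A_\star\|_\infty)\sqrt{\frac{dL}T}.
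\]
\item[(b)] Suppose instead that $\|F^{-1}\|_\infty<\infty$ and $\lambda\|A_\star\|_\infty^2\le\sigma^2$. Let $\varepsilon_L$ be the $H_\infty$ distance from $A_\star$ to the real filters of degree less than $L$. With probability at least $1-4\delta$,
\[
\|\widehat A_T-A_\star\|_\infty\le C\ell^3\,\|F\|_\infty\Big(\sigma\sqrt{\frac{dL}T}+\|F^{-1}\|_\infty\,\varepsilon_L\Big).
\]
\end{enumerate}
\end{theorem}

Part (a) involves no stability margin or mixing time. For a model of order $L$, it gives in the $H_\infty$ norm the rate $\sqrt{dL/T}$ that \cite[Theorem 4.1]{Zie22} gives in the operator norm of the stacked coefficients. The latter norm can be smaller by a factor $\sqrt L$.

Part (b) is nonparametric. If $\varepsilon_L=O(L^{-\alpha})$, the choice $L\asymp(T/d)^{1/(2\alpha+1)}$ gives the classical rate $(d/T)^{\alpha/(2\alpha+1)}$ up to logarithms, for every $\alpha>0$. For $\alpha<1/2$ this takes $L\gg\sqrt{T/d}$, which a burn-in of order $dL^2$ would forbid.

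\section{Proofs}
Write $x_\omega(z)=1-\rho^2e^{-\ii\omega}z$, so that $\phi_\omega=(1-\rho^2)/x_\omega$. On $\D$ we have $\re x_\omega\ge1/L$ and $|x_\omega|\le2$. Let $J=\lfloor\log_2L\rfloor$ and $n_j=2^{-j}L$, so that $1\le n_J<2$. Fix a set $\Omega$ of at most $4L$ frequencies such that every $\omega$ is within $1/L$ of some $\omega'\in\Omega$, modulo $2\pi$. For such a pair,
\begin{equation}\label{eq:grid}
|x_{\omega'}|\le|x_\omega|+1/L\le2|x_\omega|\quad\text{on }\D .
\end{equation}
We will repeatedly use the identity
\begin{equation}\label{eq:poisson}
\re\frac1{1-w}=\frac12+\frac{1-|w|^2}{2|1-w|^2},\qquad|w|<1 .
\end{equation}

\begin{lemma}\label{lem:measure}
Let $\nu$ be a finite positive measure on $\D$, and put $M=M(\nu)\triangleq\max_\omega\re\int x_\omega^{-1}d\nu$. Then $\nu(\D)\le M\le4\max_{\omega\in\Omega}\re\int x_\omega^{-1}d\nu$. Moreover, for all $\omega$ and all $s\in[1,L]$,
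\[
\int\min(s,|x_\omega|^{-1})^2\,d\nu\le8sM,\qquad\int|x_\omega|^{-1}d\nu\le32(J+1)M .
\]
\end{lemma}

\begin{proof}
The function $f(a)=\re\int(1-a\rho z)^{-1}d\nu(z)$ is harmonic for $|a|<1$ and is at most $M$ on $|a|=\rho$. Hence $f\le M$ for $|a|\le\rho$, and in particular $\nu(\D)=f(0)\le M$. The reduction to $\Omega$ follows from \eqref{eq:grid} and \eqref{eq:poisson}.

Next take $a=(1-1/s)e^{-\ii\omega}$. By \eqref{eq:poisson}, $\int|1-a\rho z|^{-2}d\nu\le2sf(a)\le2sM$. Also $|1-a\rho z|\le|x_\omega(z)|+1/s$ on $\D$, so $\min(s,|x_\omega|^{-1})\le2/|1-a\rho z|$. This proves the first integral bound.

Finally, every $w\in[1/2,L]$ lies in $[n_j/4,n_j]$ for some $0\le j\le J$, and therefore $w\le\sum_{j=0}^J4n_j^{-1}\min(n_j,w)^2$. Put $w=|x_\omega|^{-1}$ and integrate.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}
Fix $u\in\mathbb S^{p-1}$. The normal equations of \eqref{eq:est} give $u^\T(\widehat A_T-A_\star)=\Delta^V+\Delta^D+\Delta^0$, where for all $q\in\Hs$,
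\begin{gather*}
\langle q,\Delta^V\rangle_T=\sum_{t<T}(qZ)_t\,u^\T V_t,\qquad
\langle q,\Delta^D\rangle_T=\sum_{t<T}(qZ)_t\,u^\T D_t,\\
\langle q,\Delta^0\rangle_T=-\lambda\langle q,u^\T A_\star\rangle_\rho .
\end{gather*}
By \eqref{eq:P}, $\|q(e^{\ii\omega})P_T(\omega)^{-1/2}\|\le\|q\|_T$ for every $q\in\Hs$. This handles $\Delta^0$, because $\|\Delta^0\|_T\le\sqrt\lambda\|A_\star\|_\rho$ by Cauchy--Schwarz. The other two terms are polynomials of degree less than $T$.

\emph{Step 1: a spectral measure for the error.}
Let $\Delta$ be $\Delta^V$ or $\Delta^D$, and put $y(z)=\sum_{t<T}(\Delta Z)_tz^t$. Define a measure $\nu$ on $\D$ by
\[
\int f\,d\nu=\int_0^{2\pi}f(e^{\ii\theta})|y(e^{\ii\theta})|^2\frac{d\theta}{2\pi}
+\lambda\int_0^{2\pi}f(e^{\ii\theta}/\rho)\,\|\Delta(e^{\ii\theta}/\rho)\|^2\frac{d\theta}{2\pi}.
\]
For a multiplier $h$, causality implies that $K_h\Delta$ consists of the first $T$ coefficients of $hy$. Parseval's identity therefore gives
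\begin{equation}\label{eq:spectral}
\langle h\Delta,\Delta\rangle_T=\int h\,d\nu,\qquad\|h\Delta\|_T^2\le\int|h|^2d\nu .
\end{equation}
Write $M=M(\nu)$. Since $\phi_\omega(e^{\ii\omega})=1$ and $1-\rho^2\le2/L$, Lemma~\ref{lem:measure} with $s=L$ yields, for every $\omega$,
\begin{equation}\label{eq:reduce}
\|\Delta(e^{\ii\omega})P_T(\omega)^{-1/2}\|^2\le\|\phi_\omega\Delta\|_T^2\le\frac4{L^2}\int|x_\omega|^{-2}d\nu\le\frac{32M}L .
\end{equation}
It remains to bound $M$ in the two cases.

\emph{Step 2: the disturbance.}
Let $\Delta=\Delta^D$. Put $v(z)=\sum_{t<T}u^\T D_tz^t$, and let $\nu'$ be the measure $|v(e^{\ii\theta})|^2d\theta/2\pi$ on the unit circle. On that circle, the Poisson kernel $(1-\rho^4)/|x_\omega|^2$ has mean one over $\omega$. So \eqref{eq:poisson} gives
\[
M(\nu')\le\max_\omega\int\frac{1-\rho^4}{|x_\omega|^2}\,d\nu'\le\frac{1+\rho^2}{1-\rho^2}\band D^2\le2L\band D^2 .
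\]
Take $\omega$ attaining $M$ and use the test filter $q=\Delta/x_\omega$. By \eqref{eq:spectral}, Parseval's identity, Cauchy--Schwarz and Lemma~\ref{lem:measure},
\[
M=\re\int_0^{2\pi}\frac{y\bar v}{x_\omega}(e^{\ii\theta})\frac{d\theta}{2\pi}
\le\Big(\int\frac{d\nu}{|x_\omega|}\int\frac{d\nu'}{|x_\omega|}\Big)^{1/2}
\le32(J+1)\sqrt{M\,M(\nu')}.
\]
Hence $\sqrt{M/L}\le C\band D\log L$.

\emph{Step 3: splitting the test filter.}
The filter $1/x_\omega$ decays too slowly away from $\omega$ for Lemma~\ref{lem:gain} to be useful, so we split it into causal pieces. Fix $m\in\N$ and $\omega$. Write $x=x_\omega$ and $g_s=(1+sx/m)^{-m}$ for $s\ge0$. Define the multipliers
\[
h_0=\frac{g_{n_0}}x,\qquad h_j=\frac{g_{n_j}-g_{n_{j-1}}}x\quad(0<j<J),\qquad h_J=\frac{1-g_{n_{J-1}}}x .
\]
They sum to $1/x$. Since $\re x>0$ on $\D$, we have $|1+sx/m|\ge\max(1,s|x|/m)$ there. Thus $|g_s|\le1$ and $|\partial_sg_s|\le|x|$. Together with $g_0=1$ and $|x|^{-1}\le L$, this gives
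\begin{equation}\label{eq:size}
|h_j|\le2\min(n_j,|x|^{-1})\quad\text{on }\D,\qquad0\le j\le J .
\end{equation}
For $|\theta-\omega|\le\pi$ we have $|x(e^{\ii\theta})|\ge2\rho|\sin((\theta-\omega)/2)|\ge|\theta-\omega|/\pi$. If in addition $j<J$ and $|\theta-\omega|\ge2\pi m/n_j$, then $|g_s(e^{\ii\theta})|\le2^{-m}$ for all $s\ge n_j$, and so $|h_j(e^{\ii\theta})|\le2L2^{-m}$. Lemma~\ref{lem:gain} therefore applies with $a=2L$ and $b=4\pi m/n_j$. It also applies with these parameters when $j=J$, since then $b>2\pi$. We obtain
\begin{equation}\label{eq:gainj}
\gamma_T(h_j)\le28\,dm^32^j\qquad\text{whenever }4L^3S_T/\lambda\le2^m .
\end{equation}

\emph{Step 4: the noise.}
Let $\mathcal N$ be a $1/2$-net of $\mathbb S^{p-1}$ with at most $5^p$ points. Apply Lemma~\ref{lem:mix}(a) below to each $h_j$, for every $m\in\N$, $\omega\in\Omega$ and $u\in\mathcal N$, with failure probability $e^{-\tau_m}$, where
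\[
\tau_m=\log\big(2^m\cdot4L(J+1)5^p/\delta\big).
\]
With probability at least $1-\delta$, all of these bounds hold. We work on this event.

Fix $T$ and $u\in\mathcal N$, and let $\Delta=\Delta^V$. Take the least $m$ with $2^m\ge4L^3(1+S_T/\lambda)$. Then $m\le C\ell_T$ and $\tau_m\le C(m+p)+\log(1/\delta)$. By \eqref{eq:spectral}, \eqref{eq:size} and Lemma~\ref{lem:measure},
\[
\|K_{h_j}\Delta\|^2+\lambda\|\Delta\|_\rho^2\le\int|h_j|^2d\nu+\nu(\D)\le33\,n_jM .
\]
Lemma~\ref{lem:mix}(a) is uniform in $q$, so we may use it with $q=\Delta$. The normal equations and \eqref{eq:gainj} then give
\[
\Big|\int h_j\,d\nu\Big|^2=\Big|\sum_{t<T}(h_j\Delta Z)_t\,u^\T V_t\Big|^2\le66\,\sigma^2LM\,\big(28\,dm^3+2^{-j}\tau_m\big).
\]
Note that the factor $2^j$ in the information gain has cancelled against $n_j=2^{-j}L$. Summing over $j$ and maximizing over $\omega\in\Omega$, we get
\[
M\le4\max_{\omega\in\Omega}\Big|\int\frac{d\nu}{x_\omega}\Big|\le C\sigma\sqrt{LM}\,\Big((J+1)\sqrt{dm^3}+\sqrt{\tau_m}\Big).
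\]
Hence $\sqrt{M/L}\le C\sigma\big(\sqrt{d\ell_T^3}\log L+\sqrt{p+\log(1/\delta)}\big)$.

By \eqref{eq:reduce}, the quantity $\|u^\T(\widehat A_T-A_\star)(e^{\ii\omega})P_T(\omega)^{-1/2}\|$ is now bounded by the right side of \eqref{eq:main} for all $T$, all $\omega$ and all $u\in\mathcal N$. It is a seminorm in $u$. Passing from $\mathcal N$ to real unit vectors costs a factor $2$, and passing to complex unit vectors costs at most another factor $2$. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:pe}}
For $m\in\N$, let $s=\lfloor k/m\rfloor+1$. Let $\psi=\sum_j\psi_jz^j$ be the positive multiple of $(1+z+\dots+z^{s-1})^m$ with $\sum_j\psi_j^2=1$. Its degree is at most $k$, so $|\psi|\le\psi(1)\le\sqrt{k+1}$ on the unit circle. For $2\pi m/k\le|\theta|\le\pi$,
\[
|\psi(e^{\ii\theta})|\le\psi(1)\Big(\frac\pi{s|\theta|}\Big)^m\le\sqrt{k+1}\,2^{-m}.
\]
Consider the modulated filters $\psi^{(r)}(z)=\psi(e^{2\pi\ii r/(k+1)}z)$ for $0\le r\le k$. Apply Lemma~\ref{lem:mix}(b) below to each of them, for each $m$, with failure probability $\delta2^{-m}/(k+1)$. All these bounds hold with probability at least $1-\delta$.

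On this event, take the least $m$ with $2^m\ge(k+1)L(1+S_T/\lambda)$, so that $m\le Cm_T$. Lemma~\ref{lem:gain} gives $\gamma_T(\psi^{(r)})\le2dm^2\lceil4\pi mL/k\rceil$. Put $N=\lfloor T/(2k)\rfloor\ge T/(4k)$. Then, for all $r$ and all $q\in\Hs$,
\begin{equation}\label{eq:local}
\sum_{t<T}|(\psi^{(r)}qZ)_t|^2+\lambda\|q\|_\rho^2\ge\frac Ne\,\eta\sum_{t<2k}\E|(\psi^{(r)}q\tilde Z)_t|^2,
\end{equation}
where $\eta$ is the exponential factor in the statement of the theorem.

For any scalar signal $y$, orthogonality of the discrete Fourier basis gives
\[
\frac1{k+1}\sum_{r=0}^k|(\psi^{(r)}y)_t|^2=\sum_{j=0}^k\psi_j^2|y_{t-j}|^2 .
\]
Now average \eqref{eq:local} over $r$. The left side becomes at most $\|q\|_T^2$. The sum on the right becomes $\sum_j\psi_j^2\sum_{t<2k-j}\E|(q\tilde Z)_t|^2$, which is at least $k\,q\tilde\Gamma_kq^*$. Since $Nk\ge T/4$, the claim follows. \hfill$\blacksquare$

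\paragraph{Proof of Theorem~\ref{thm:ljung}}
By Markov's inequality, $\ell_T\le\ell$ with probability at least $1-\delta$. Intersect this event with those of Theorem~\ref{thm:main} and of Theorem~\ref{thm:pe} for $k=2n\le4L\ell$. There $m_T\le C\ell$, so the assumption on $T$ gives $\|q\|_T^2\ge cT\,q\tilde\Gamma_kq^*$ for all $q\in\Hs$.

Let $\|q\|_T\le1$, and put $g=qF^{-1}$ as a formal series. Then $q\tilde Z=gW$, so
\[
\frac12\sum_{l<n}\|g_l\|^2\le\sum_{l<k}\Big(1-\frac lk\Big)\|g_l\|^2=q\tilde\Gamma_kq^*\le\frac CT .
\]
Fix $z=e^{\ii\omega}$ and $y\in\C^d$. From $q=gF$ we get $\sum_{l<n}q_lz^l=\sum_{l<n}g_lz^lF_{<n-l}(z)$. Cauchy--Schwarz then gives
\[
\Big|\sum_{l<n}q_lz^ly\Big|^2\le\frac{Cn}T\,y^*\Psi_n(\omega)y .
\]
For the remaining lags, note that $\E\|\tilde Z_t\|^2\ge\opnorm{F_0^{-1}}^2$ and that the complete blocks cover at least $T/2$ time steps. Hence $\E S_T\ge T\opnorm{F_0^{-1}}^2/2$. Using $\lambda\|q\|_\rho^2\le1$ and $\rho^{2n}\le e^{-\ell}$, we find
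\[
\Big|\sum_{l\ge n}q_lz^ly\Big|^2\le\frac{L\rho^{2n}}\lambda\|y\|^2\le\frac{\|y\|^2}{\E S_T}\le\frac2T\|F_0y\|^2\le\frac{2n}T\,y^*\Psi_n(\omega)y .
\]
Thus $P_T(\omega)\preceq C\frac nT\Psi_n(\omega)$. Inserting this into \eqref{eq:main} proves \eqref{eq:finiteljung}, since $\ell_T$, $\log L$ and $\log(1/\delta)$ are all at most $\ell$.

Finally, feed the filter $F$ with the input $z^{-t}y$ for $0\le t<n$. Its output at time $t<n$ is $z^{-t}F_{<t+1}(z)y$. Comparing energies gives $\opnorm{\Psi_n(\omega)}\le\|F\|_\infty^2$, which proves the $H_\infty$ bound. \hfill$\blacksquare$

\paragraph{Proof of Proposition~\ref{prop:ols}}
As in lower bounds for general adaptive regression \cite{Lat23}, we first observe the noise and then use large regressors to align it with the functional of interest. The task is to do this with lagged regressors.

Identify polynomials of degree at most $r=L-1$ with their coefficient vectors. Write $W^1,W^2$ for the two channels of $W$. Let $\xi_l=\sum_{t<T/2}W^1_{t-l}V_t$ for $0\le l\le r$, and let $\mathbf e=(1,\dots,1)/\sqrt L$. Put $f=\xi/\|\xi\|\pm\mathbf e$, with the sign of $\langle\xi,\mathbf e\rangle$. Then
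\[
\|f\|\le2,\qquad\langle f,\xi\rangle\ge\|\xi\|,\qquad|f(1)|\ge\sqrt L .
\]
Define $R$ by
\[
\sum_tR_tz^t=T^2z^{T-3L}\begin{bmatrix}z^r\\-f(z)\end{bmatrix}+T^2z^{T-r}\begin{bmatrix}0\\1\end{bmatrix}.
\]
Let $\mathbf W$, $\mathbf R$ and $\mathbf X=\mathbf W+\mathbf R$ be the $T\times2L$ matrices of lags of $W$, $R$ and $Z$. For $q=(q^1,q^2)$, the responses to the two pulses do not overlap, so
\[
\|\mathbf Rq\|^2=T^4\Big(\|q^1z^r-q^2f\|^2+\sum_{l<r}(q^2_l)^2\Big).
\]
Hence $\mathbf R\vartheta=0$ for $\vartheta=(f,z^r)$. Applying the formula to $q-q^2_r\vartheta$ and using $\sum_l|f_l|\le2\sqrt L$ shows that the distance from $q$ to the line $\R\vartheta$ is at most $4\sqrt L\,\|\mathbf Rq\|/T^2$.

Let $Q$ be the projection of $\R^T$ onto its last $3L$ coordinates. We claim that with probability at least $0.9$ the following hold, with constants that do not depend on $C_0$ once it is large:
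\begin{enumerate}
\item[(i)] $\opnorm{\mathbf W}^2\le2T$, and the first $T/2$ rows of $\mathbf W$ have Gram matrix at least $(T/4)I_{2L}$;
\item[(ii)] $\|\xi\|\ge c\sqrt{LT}$ and $|\langle\mathbf W\vartheta,V\rangle-\langle f,\xi\rangle|\le C\sqrt T$;
\item[(iii)] $\|V\|^2\le CT$ and $\|QV\|^2+\|Q\mathbf W\vartheta\|^2\le CL$.
\end{enumerate}
For (i), each entry of either Gram matrix has variance at most $2T$. The means are diagonal, with entries within $L$ of $T$ and of $T/2$ respectively. Chebyshev's inequality in the Frobenius norm suffices, as $T\ge C_0L^2$. For (ii), given $W$ satisfying (i), the vector $\xi$ is centered Gaussian with covariance at least $(T/4)I_L$. The difference in (ii) equals $\sum_{T/2\le t<T}(fW^1)_tV_t+\sum_{t<T}W^2_{t-r}V_t$, and each sum is conditionally centered Gaussian with variance at most $8T$. Part (iii) is Markov's inequality, since $Q\mathbf W$ is independent of $\vartheta$ and $\|\vartheta\|^2\le5$.

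On this event, (i) gives the stated bound on $\mathbf X^\T\mathbf X$. For $q\perp\vartheta$ we have
\[
\|\mathbf Xq\|\ge\Big(\frac{T^2}{4\sqrt L}-\sqrt{2T}\Big)\|q\|\ge T^{3/2}\|q\|,\qquad\|(I-Q)\mathbf Xq\|\le\sqrt{2T}\|q\|\le\frac2T\|\mathbf Xq\| .
\]
Let $\Pi$ be the orthogonal projection onto $\mathbf X\vartheta^\perp$. It follows that $\|\Pi y\|\le\|Qy\|+2\|y\|/T$ for all $y$. In particular, $\|\Pi V\|$ and $\|\Pi\mathbf W\vartheta\|$ are at most $C\sqrt L$.

Write the least squares estimate as $\alpha\vartheta+q$ with $q\perp\vartheta$. Since $\mathbf X\vartheta=\mathbf W\vartheta$, the normal equations give $\mathbf Xq=\Pi(V-\alpha\mathbf W\vartheta)$ and, for large $C_0$,
\[
\alpha=\frac{\langle\mathbf W\vartheta,V\rangle-\langle\Pi\mathbf W\vartheta,\Pi V\rangle}{\|(I-\Pi)\mathbf W\vartheta\|^2}\ge\frac{c\sqrt{LT}-C\sqrt T-CL}{10T}\ge c\sqrt{\frac LT}.
\]
Then $\|q\|\le CT^{-3/2}\sqrt L(1+\alpha)\le\alpha/2$. So the first component of the estimate at $z=1$ has modulus at least $\alpha|f(1)|-\sqrt L\|q\|\ge\alpha\sqrt L/2\ge cL/\sqrt T$. \hfill$\blacksquare$

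\subsection{Proofs for autoregressions}

\paragraph{Proof of Corollary~\ref{cor:var}}
The process is $k$-excited by itself, and the leading $dL\times dL$ block of $\tilde\Gamma_k$ is $\Gamma_k$. Apply Theorem~\ref{thm:pe} with failure probability $\delta/2$ and $\lambda=T\lambda_{\min}(\Gamma_k)/(48e^2)$. By Markov's inequality, $m_T\le C\log(k(1+\kappa)/\delta)$ outside another event of probability at most $\delta/2$. The assumption on $T$ then makes the factor in front of $\tilde\Gamma_k$ at least $T/12$. On filters of degree less than $L$ we have $\lambda\Lambda\preceq e^2\lambda I\preceq(T/48)\Gamma_k$. Subtracting this leaves $(T/16)\Gamma_k$. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:var}}
Part (a) is Theorem~\ref{thm:ljung} with $p=d$ and $D=0$, together with $\|F\|_\infty\le\opnorm{H^{-1}}(1+\|A_\star\|_\infty)$.

For (b), let $A'$ be a filter attaining $\varepsilon_L$. Then $\|A'\|_\rho\le e\|A'\|_\infty\le2e\|A_\star\|_\infty$. Apply Theorem~\ref{thm:ljung} with $A'$ in place of $A_\star$ and $D=(A_\star-A')F^{-1}W$. For a unit vector $u$, the vector $(u^\T D_t)_{t<T}$ is centered Gaussian with covariance at most $s^2I_T$, where $s=\varepsilon_L\|F^{-1}\|_\infty$. The filter $\phi_\omega$ has $H_\infty$ norm one, and the squared moduli of its coefficients sum to at most $2/L$. By Gaussian concentration, the norm of the filtered vector exceeds $s(\sqrt{2T/L}+\sqrt{2\tau})$ with probability at most $e^{-\tau}$. Take a union bound over $\Omega\times\mathcal N$ and use \eqref{eq:grid}. With probability at least $1-\delta$,
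\[
\band D\le Cs\big(\sqrt{T/L}+\sqrt{d+\log(L/\delta)}\big)\le Cs\sqrt{T/L}.
\]
This bounds $\|\widehat A_T-A'\|_\infty$ as required. The remaining term $\varepsilon_L$ is absorbed, because $\|F\|_\infty\|F^{-1}\|_\infty\ge1$. \hfill$\blacksquare$

\subsection{Facts about information gain and Gaussian mixtures}

\paragraph{Proof of Lemma~\ref{lem:gain}}
We use Blaschke products, in the manner of the classical estimates for widths of analytic classes \cite{FM80}. The filters $\rho^lz^le_i^\T$, for $l\ge0$ and $1\le i\le d$, form an orthonormal basis of $\Hs$. So for every multiplier $g$,
\begin{equation}\label{eq:HS}
\tr K_gK_g^*\le\sum_{l\ge0}\rho^{2l}\|g\|_\infty^2S_T\le L\|g\|_\infty^2S_T .
\end{equation}
Choose $N\le\lceil bL\rceil$ distinct points $z_1,\dots,z_N$ on the unit circle so that each point of the arc is within $1/L$ of one of them. Put
\[
\Theta(z)=\prod_{j=1}^N\left(\frac{\rho(z-z_j)}{1-\rho^2\bar z_jz}\right)^m .
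\]
Each fraction has modulus one on $|z|=1/\rho$, and so at most one on $\D$. On the unit circle its modulus is also at most $\rho|z-z_j|/(1-\rho^2)\le L|z-z_j|/2$. Hence $|\Theta|\le2^{-m}$ on the arc, and $\|h\Theta\|_\infty\le a2^{-m}$.

Multiplication by $\Theta$ is an isometry of $\Hs$. Its range consists of the filters that vanish to order $m$ at each $z_j$, and has codimension $dmN$. If $\Pi$ projects onto the orthogonal complement of this range, then
\[
K_hK_h^*=K_h\Pi K_h^*+K_{h\Theta}K_{h\Theta}^* .
\]
By \eqref{eq:HS}, the first term has norm at most $\lambda2^m$ and the second has trace at most $\lambda2^{-m}$. For positive semidefinite matrices, $\log\det(I+B+B')\le\log\det(I+B)+\tr B'$. Therefore $\gamma_T(h)\le dmN\log(1+2^m)+2^{-m}\le2dm^2N$. \hfill$\blacksquare$

\medskip
Part (a) of the last lemma is the self-normalized inequality of \cite{PLS09,AYPS11}, which we reprove for complex filters. Part (b) starts from the blockwise exponential inequality of \cite{Zie22}. It replaces the union bound used there by a Gaussian average, in the spirit of the PAC-Bayesian lower tail bounds of \cite{Oli16,Mou22}.

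\begin{lemma}\label{lem:mix}
Fix a multiplier $h$ and $\delta\in(0,1)$. Write $\mathcal Q_T(q)=\|K_hq\|^2+\lambda\|q\|_\rho^2$.
\begin{enumerate}
\item[(a)] Fix $u\in\mathbb S^{p-1}$. With probability at least $1-\delta$, for all $T\ge1$ and all $q\in\Hs$,
\[
\Big|\sum_{t<T}(hqZ)_t\,u^\T V_t\Big|^2\le2\sigma^2\big(\gamma_T(h)+\log(1/\delta)\big)\,\mathcal Q_T(q).
\]
\item[(b)] Fix $T\ge2k$, put $N=\lfloor T/(2k)\rfloor$, and let $Z$ be $k$-excited by $\tilde Z$. With probability at least $1-\delta$, for all $q\in\Hs$,
\[
\mathcal Q_T(q)\ge\frac Ne\exp\Big(-\frac{2(\gamma_T(h)+\log(1/\delta))}N\Big)\sum_{t<2k}\E|(hq\tilde Z)_t|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Truncating $q$ to degree less than $T$ does not increase $\|q\|_\rho$ and changes nothing else. So it suffices to prove the inequalities at time $T$ for such $q$.

Let $\mu$ be the law of a random filter for which the real and imaginary parts of all entries of the $q_l$ are independent, with law $N(0,\rho^{2l}/\lambda)$. For any $f\ge0$ that depends only on $q_0,\dots,q_{T-1}$,
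\begin{equation}\label{eq:tilt}
\int f(q)\,e^{-\|K_hq\|^2/2}\,d\mu(q)=e^{-\gamma_T(h)}\int f\,d\mu_T,
\end{equation}
where $\mu_T$ is the Gaussian law on these coefficients with density proportional to $e^{-\mathcal Q_T/2}$. Under $\mu_T$, a complex linear functional with norm $a$ relative to $\mathcal Q_T^{1/2}$ is distributed as $a(g_1+\ii g_2)$, where $g_1,g_2$ are independent standard normal variables.

(a) Let $\xi_T(q)=\sigma^{-1}\sum_{t<T}(hqZ)_tu^\T V_t$, and let $a_T$ be its norm relative to $\mathcal Q_T^{1/2}$. For each $q$, the process $\exp(\re\xi_T(q)-\|K_hq\|^2/2)$ is a nonnegative supermartingale in $T$ that starts at one. So is its average over $\mu$, which by \eqref{eq:tilt} equals $\exp(a_T^2/2-\gamma_T(h))$. By Ville's inequality, this average stays below $1/\delta$ for all $T$ with probability at least $1-\delta$.

(b) If $\zeta$ is a real Gaussian vector with mean $\bar\zeta$ and covariance $\Sigma$, then (compare \cite{TB23,Zie22})
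\[
\E e^{-\|\zeta\|^2/2}=\det(I+\Sigma)^{-1/2}e^{-\bar\zeta^\T(I+\Sigma)^{-1}\bar\zeta/2}\le(1+\tr\Sigma)^{-1/2}.
\]
Put $\beta(q)=\sum_{t<2k}\E|(hq\tilde Z)_t|^2$. Given the past, each complete block of $hqZ$ is a Gaussian vector in $\C^{2k}=\R^{4k}$ whose covariance has trace at least $\beta(q)$. Conditioning block by block therefore gives
\[
\E\Big[(1+\beta(q))^{N/2}e^{-\|K_hq\|^2/2}\Big]\le1
\]
for every fixed $q$. Average over $\mu$, and apply \eqref{eq:tilt} and Markov's inequality. With probability at least $1-\delta$, we have $\int\beta^{N/2}d\mu_T\le e^{\gamma_T(h)}/\delta$.

Let $a^2=\sup_q\beta(q)/\mathcal Q_T(q)$. Diagonalizing $\beta$ relative to $\mathcal Q_T$ shows that $\beta$ dominates the squared modulus of a linear functional of norm $a$. Since $g_1^2+g_2^2\ge N$ with probability $e^{-N/2}$, we get $\int\beta^{N/2}d\mu_T\ge(a^2N/e)^{N/2}$. Solving for $a^2$ completes the proof.
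\end{proof}

\end{document}
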